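\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\T}{\mathsf{T}}
\newcommand{\tT}{\widetilde{T}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\step}[2]{\medskip\noindent\textit{Step~#1. #2}}

\title{\Large\bf A short proof of the separation rate\\ of a two sample test of spectral densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Nadin, Krivobokova and Enikeeva on the level and the separation rate of their smoothing spline test for two Gaussian stationary time series. Each series is compared with the white noise that generates it, and both error bounds then follow from a single second moment inequality. The bounds hold in finite samples, need no extra condition on the number of bins, and cover smoothness up to twice the penalty order also for series of unequal lengths.
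\end{abstract}

\noindent\textit{Keywords:} Bartlett decomposition, discrete cosine transform, periodic smoothing spline, separation rate.

\section{Introduction}

Two stationary time series have the same second order structure exactly when their spectral densities agree. Tests of this hypothesis go back at least to \citet{CD86}. Later proposals include the bootstrap test of \citet{DP09} and, for unequal lengths, the $\mathcal L_2$ test of \citet{PH13}.

\citet{NKE26} studied the problem from the minimax point of view. Their statistic is the squared distance between two log-spectral density estimators of \citet{KK24}. Their main theorem gives the order of the critical value and the separation rate $(n_1^{-1}+n_2^{-1})^{2s/(4s+1)}$ for lengths $n_1,n_2$ and H\"older smoothness $s\ge1/2$. The proof, which is the only one we know of, begins with a perturbation expansion of the square root of a nearly diagonal covariance matrix. It continues with a Gaussian approximation of the binned data, based on \citet{CZ10}, a list of mixed moment bounds, and a case analysis of two block matrices.

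A much older way to handle dependence in the frequency domain is to compare the periodogram of a linear process with that of its driving noise. This is the decomposition of \citet{Bar55}; see \citet[Section 10.3]{BD91}. It was applied to log-periodograms and other nonlinear functionals by \citet{Vel00} and \citet{FMS02}, and to weighted sums of periodograms by \citet{GK13}. A related result is the asymptotic equivalence to Gaussian white noise proved by \citet{GNZ10}, which concerns experiments rather than a given statistic and requires smoothness above $1/2$.

We show that Bartlett's idea leads to a short proof of the theorem of \citet{NKE26}, for their own statistic. In each bin we scale the driving noise so that its expected sum of squares equals that of the data. The difference of the two sums is then a centred Gaussian quadratic form, and it is small enough to be removed by the triangle inequality. The noise that remains has independent coordinates and a law that does not involve the spectral density, so there is no need to make it Gaussian. Apart from textbook facts, we use only a moment inequality of \citet{Whi60} and the classical formula for the eigenvalues of a periodic smoothing spline.

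\section{Problem Statement}

For $k=1,2$, let $\mathbf X_k\sim\mathcal N_{n_k}(0,\Sigma_k)$ be independent, where
\[
(\Sigma_k)_{i,j}=\frac1\pi\int_0^\pi f_k(x)\cos\{(i-j)x\}\,dx
\]
and the spectral densities $f_k$ are even and $2\pi$-periodic. Fix $c,M_0,M_1>0$. For $\eta>0$ and $r=\lceil\eta\rceil-1$, the class $\mathcal F_\eta$ consists of the spectral densities with
\[
c\le f\le M_0,\qquad |f^{(r)}(x)-f^{(r)}(y)|\le M_1|x-y|^{\eta-r}.
\]
For integer $\eta$, the alternative convention $r=\eta$ gives a smaller class, so it is covered too.

Each of $f',\dots,f^{(r)}$ has a zero in every period. By descending induction, these derivatives are bounded uniformly over $\mathcal F_\eta$. Put $g=2^{-1/2}\log f$. The chain rule and Taylor's formula now give, for $0<s\le\eta$, $p=\min\{s,1\}$ and all real $x,y$,
\begin{equation}\label{eq:holder}
|f^{1/2}(x)-f^{1/2}(y)|+|g(x)-g(y)|\le C|x-y|^p,
\qquad |g(x+y)-P_x(y)|\le C|y|^s,
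\end{equation}
where $P_x$ is the Taylor polynomial of $g$ at $x$ of order $\lceil s\rceil-1$.

Let $\eta,\eta_1,\eta_2\ge1/2$ and $\|f\|_2^2=(2\pi)^{-1}\int_{-\pi}^\pi f^2$. The hypotheses are
\[
\mathrm H_0:\ f_1=f_2\in\mathcal F_\eta,
\qquad
\mathrm H_1(\rho):\ f_1\in\mathcal F_{\eta_1},\ f_2\in\mathcal F_{\eta_2},\ \|f_1-f_2\|_2\ge\rho .
\]
The type I and type II errors of a test are the suprema of its error probabilities over $\mathrm H_0$ and $\mathrm H_1(\rho)$. Performance is measured as in \citet{Bar02} and \citet{IS03}.

\begin{definition}
For $\alpha,\beta\in(0,1)$, the minimax separation boundary $\rho^*_{n_1,n_2}$ is the infimum of those $\rho$ for which some test has type I error at most $\alpha$ and type II error at most $\beta$ against $\mathrm H_1(\rho)$.
\end{definition}

The letter $C$ denotes positive constants that depend only on $c,M_0,M_1$, the smoothness indices in use and the penalty order $q$ introduced below. In particular, they do not depend on $\alpha$ or $\beta$. We write $a\asymp b$ if $a\le Cb$ and $b\le Ca$.

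\section{Testing procedure}

We recall the procedure of \citet{NKE26}. The index $k$ is omitted when only one sample is involved.

\subsection{Data transformation}

Both samples are reduced to the same number $T$ of values.

\begin{enumerate}
\item \textbf{Discrete cosine transform.} Let $\theta_j=\pi(j-1)/(n-1)$, and let $D$ be the orthogonal $n\times n$ matrix with entries
\[
D_{l,j}=\{2/(n-1)\}^{1/2}\,\iota_l\,\iota_j\cos\{(l-1)\theta_j\},
\]
where $\iota_1=\iota_n=2^{-1/2}$ and $\iota_l=1$ otherwise. Its columns are $D_1,\dots,D_n$.

\item \textbf{Binning.} Let $m=\lfloor n/T\rfloor$. For $t=1,\dots,T$, let $B_t$ be a set of $m$ integers in $((t-1)n/T,\,tn/T]$, which is all of them if $T$ divides $n$. Put $Q_t=\sum_{j\in B_t}(D_j^\T\mathbf X)^2$.

\item \textbf{Logarithm and translation.} With $\phi$ the digamma function, put
\[
Y_t^*=2^{-1/2}\{\log(Q_t/2)-\phi(m/2)\}.
\]

\item \textbf{Mirroring.} Attach $Y_t^*$ to the points $\pm x_t$, where $x_t=\pi(t-1)/(T-1)$. Modulo $2\pi$, these points form an equispaced grid $\mathbb G$ of size $\tT=2T-2$.
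\end{enumerate}

The following lemma is proved in Section~\ref{sec:decomp}.

\begin{lemma}[Comparison with white noise]\label{lem:decomp}
Let $f\in\mathcal F_\eta$, $1/2\le s\le\eta$, $p=\min\{s,1\}$ and $\max\{17,\log T\}\le m\le T$. On a suitable probability space,
\[
Y_t^*=g(x_t)+b_t+\varepsilon_t+R_t,\qquad t=1,\dots,T,
\]
where the $b_t$ are deterministic and
\[
|b_t|\le C(T^{-p}+n^{-1/2}),\qquad \E R_t^4\le Cn^{-2}.
\]
The vector $\varepsilon$ is the result of applying the same transformation to an $\mathcal N_n(0,I_n)$ vector. Its coordinates $\varepsilon_1,\dots,\varepsilon_T$ are independent and centred, with $\E\varepsilon_t^2=\phi'(m/2)/2\asymp m^{-1}$ and $\E\varepsilon_t^4\le Cm^{-2}$.
\end{lemma}

\subsection{Test statistic}

We identify $y\in\mathbb R^T$ with the even function on $\mathbb G$ that takes the value $y_t$ at $\pm x_t$, and use the Euclidean structure
\[
\|y\|^2=\langle y,y\rangle=\frac1{\tT}\sum_{x\in\mathbb G}y(x)^2=\sum_{t=1}^Tw_ty_t^2 .
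\]
Here $w_1=w_T=1/\tT$ and $w_t=2/\tT$ otherwise. An even periodic function and its restriction to $\mathbb G$ are denoted by the same letter.

Given $q\in\mathbb N$ and a bandwidth $h>0$, let $u$ minimise
\[
\frac1{\tT}\sum_{x\in\mathbb G}\Big\{Y^*(x)-u\Big(\frac x{2\pi}\Big)\Big\}^2+h^{2q}\int_0^1\{u^{(q)}(y)\}^2dy
\]
among the $1$-periodic splines of degree $2q-1$ with knots at the multiples of $1/\tT$. The fitted values are $KY^*$ for a linear map $K$, described in Section~\ref{sec:kernel}. The statistic and the test with critical value $H$ are
\[
S=\|K_1Y_1^*-K_2Y_2^*\|^2,\qquad \psi_H=\mathbf 1\{S>H\}.
\]
We also set $\tau_k=\E\|K_k\varepsilon_k\|^2$. This is a known number, which depends only on $m_k,T,h_k$ and $q$.

\subsection{Main result}

Fix $\alpha,\beta\in(0,1)$.

\begin{assumption}\label{as:bins}
The bin sizes satisfy $\max\{17,\log T\}\le m_k\le T$ for $k=1,2$.
\end{assumption}

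\begin{assumption}\label{as:band}
The bandwidths satisfy $1/T\le h_k\le\min\{\alpha,\beta\}$ for $k=1,2$.
\end{assumption}

\citet{NKE26} take $T=\lfloor n_k^{\nu_k}\rfloor$ with exponents $\nu_k$ in a subinterval of $(2/3,1)$, and let $h_k\to0$ and $h_kT\to\infty$. Then $m_k\asymp n_k^{1-\nu_k}$, so both assumptions hold for all large samples. This remains true if the exponents vary with the sample sizes but stay away from $1$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:bins} and~\ref{as:band} hold. Let $s_0=\min\{\eta,2q\}$ and $1/2\le s\le\min\{\eta,\eta_1,\eta_2,2q\}$. There are constants $\mathcal C_0,\mathcal C_1$, depending only on $\eta,q,c,M_0,M_1$, and $\mathcal C_2$, depending also on $\eta_1,\eta_2,s$, such that
\[
H_\alpha=\tau_1+\tau_2+\mathcal C_0\sum_{k=1,2}\Big\{h_k^{2s_0}+\frac1{n_k(\alpha h_k)^{1/2}}\Big\}
\]
has the following properties.
\begin{enumerate}[label=(\roman*)]
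\item For every $H\ge H_\alpha$, the test $\psi_H$ has type I error at most $\alpha$. Moreover,
\begin{equation}\label{eq:crit}
H_\alpha\le\mathcal C_1\sum_{k=1,2}\Big(h_k^{2s_0}+\frac1{n_kh_k}\Big).
\end{equation}

\item For every $H\le H_\alpha$, the test $\psi_H$ has type II error at most $\beta$ against $\mathrm H_1(\mathcal C_2\varrho)$, where
\[
\varrho=h_1^s+h_2^s+\big(\alpha^{-1/2}+\beta^{-1/2}\big)^{1/2}\sum_{k=1,2}\frac1{n_k^{1/2}h_k^{1/4}} .
\]
In particular, $\rho^*_{n_1,n_2}\le\mathcal C_2\varrho$.

\item If $h_k\asymp n_k^{-2/(4s+1)}$, then, with constants that depend also on those in this relation,
\[
H_\alpha\asymp\Big(\frac1{n_1}+\frac1{n_2}\Big)^{\frac{4s-1}{4s+1}},
\qquad
\rho^*_{n_1,n_2}\le\mathcal C_2\varrho\le C\big(\alpha^{-1/2}+\beta^{-1/2}\big)^{1/2}\Big(\frac1{n_1}+\frac1{n_2}\Big)^{\frac{2s}{4s+1}} .
\]
If in addition $n_k\to\infty$ and $h_kT\to\infty$, then $H_\alpha=c_q\sum_k(n_kh_k)^{-1}\{1+o(1)\}$, where $c_q=\int_0^\infty\{1+(2\pi y)^{2q}\}^{-2}dy$.
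\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. By (i), the $(1-\alpha)$ quantile of $S$ under any null density is at most $H_\alpha$. Hence (ii) applies also to the test calibrated by such a quantile.

Theorem 1 of \citet{NKE26} is obtained with $s=\min\{\eta,\eta_1,\eta_2,q\}$. Their critical value in (i) is the right-hand side of \eqref{eq:crit} with further nonnegative terms and a factor $1+o(1)$, so it eventually exceeds $H_\alpha$ if its constant is $2\mathcal C_1$. Their part (ii) has an extra condition linking $\nu_k$ and $h_k$, which is not needed here. In (iii) they write $h_k=\mathcal O(n_k^{-2/(4s+1)})$. For the critical value this must be read as an exact order, because $\tau_k\asymp(n_kh_k)^{-1}$. The last formula in (iii) identifies their constant $\mathcal C_3$ when $h_kn_k^{2/(4s+1)}$ and $n_1/(n_1+n_2)$ converge. Finally, the choice $s=\min\{\eta,\eta_1,\eta_2,2q\}$ gives their Corollary 1, without its restriction to $n_1=n_2$.

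The bound on $\rho^*_{n_1,n_2}$ in (iii) does not involve the tuning parameters, and it needs no relation between the two lengths.

\begin{corollary}\label{cor:all}
Let $1/2\le s\le\min\{\eta,\eta_1,\eta_2\}$. If $\min\{n_1,n_2\}$ exceeds a number depending only on $\alpha,\beta,s$, then
\[
\rho^*_{n_1,n_2}\le C\big(\alpha^{-1/2}+\beta^{-1/2}\big)^{1/2}\big(n_1^{-1}+n_2^{-1}\big)^{2s/(4s+1)}.
\]
\end{corollary}

\section{Discussion}

The critical value in Theorem~\ref{th:main}(iii) is of larger order than the squared separation radius. Upper bounds on the estimation risk are therefore not enough: the centre of $S$ must be located accurately and uniformly over a composite hypothesis. The comparison with white noise does this, because $\tau_1+\tau_2$ is the same for all spectral densities.

Like the original theorem, Theorem~\ref{th:main} is an upper bound for deterministic bandwidths. Lower bounds and bandwidths chosen from the data are not treated here.

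\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

The proof uses Lemmas~\ref{lem:decomp}--\ref{lem:pyth}. Each of them concerns a single sample and is proved in Section~\ref{sec:supp}.

\begin{proof}
By symmetry, assume $n_1\ge n_2$. Apply Lemma~\ref{lem:decomp} independently to the two samples, and put
\[
\mu=K_1(g_1+b_1)-K_2(g_2+b_2),\qquad e_k=K_k(\varepsilon_k+R_k),\qquad v=\sum_{k=1,2}\frac1{n_kh_k^{1/2}} .
\]
Then $S=\|\mu+e_1-e_2\|^2$, where $\mu$ is deterministic and $e_1,e_2$ are independent.

\step{1}{The deterministic part.}
Let $p=\min\{s,1\}$. If $s\le1$, then $T^{-p}\le h_k^s$. If $s>1$, then $T^{-p}\le(2/n_k)^{1/2}$, because $n_k\le(m_k+1)T\le2T^2$. Lemmas~\ref{lem:decomp} and~\ref{lem:kernel} therefore give
\[
\|K_k(g_k+b_k)-g_k\|\le\|K_kg_k-g_k\|+\|b_k\|\le C(h_k^s+n_k^{-1/2}).
\]
Consider the step function that takes the value of $g_1-g_2$ at the nearest point of $\mathbb G$. Its $\mathcal L_2$ norm is $\|g_1-g_2\|$, and by \eqref{eq:holder} it differs from $g_1-g_2$ by at most $CT^{-p}$. Hence
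\begin{equation}\label{eq:mu}
\big|\,\|\mu\|-\|g_1-g_2\|_2\,\big|\le C\sum_{k=1,2}(h_k^s+n_k^{-1/2}).
\end{equation}
Under $\mathrm H_0$, the same argument applies with $s_0$ in place of $s$.

\step{2}{The random part.}
Write
\[
S-\tau_1-\tau_2-\|\mu\|^2
=\big(S-\|\mu-e_2\|^2-\tau_1\big)+\big(\|\mu-e_2\|^2-\|\mu\|^2-\tau_2\big).
\]
Apply Lemma~\ref{lem:pyth} to the first bracket conditionally on $e_2$, with $a=\mu-e_2$, and to the second with $a=-\mu$. Since $\E\|e_2\|^2\le C\tau_2$, $n_1\ge n_2$ and $\tau_k\le C/(n_kh_k)$, we get
\[
\E\big(S-\tau_1-\tau_2-\|\mu\|^2\big)^2
\le C\,\frac{\E\|\mu-e_2\|^2+\tau_1}{n_1}+C\,\frac{\|\mu\|^2+\tau_2}{n_2}
\le C\Big(\frac{\|\mu\|^2}{n_2}+v^2\Big).
\]
Let $\gamma\in\{\alpha,\beta\}$. By Chebyshev's inequality, with probability at least $1-\gamma$,
\begin{equation}\label{eq:key}
\big|S-\tau_1-\tau_2-\|\mu\|^2\big|
\le\frac{C\|\mu\|}{(\gamma n_2)^{1/2}}+\frac{Cv}{\gamma^{1/2}}
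\le\frac12\|\mu\|^2+\frac{Cv}{\gamma^{1/2}} .
\end{equation}
The last inequality uses $2xy\le x^2+y^2$ and $(\gamma n_2)^{-1}\le\gamma^{-1/2}v$, which holds because $h_2\le\gamma$.

\step{3}{Proof of part (i).}
Under $\mathrm H_0$, \eqref{eq:mu} gives $\|\mu\|^2\le C(h_1^{2s_0}+h_2^{2s_0}+v)$. For $\mathcal C_0$ large enough, \eqref{eq:key} with $\gamma=\alpha$ then implies $S\le H_\alpha$. The bound \eqref{eq:crit} follows from $\tau_k\le C/(n_kh_k)$ and $h_k\le\alpha$.

\step{4}{Proof of part (ii).}
Since $f_k\le M_0$, we have $|g_1-g_2|\ge|f_1-f_2|/(2^{1/2}M_0)$. Under $\mathrm H_1(\mathcal C_2\varrho)$, \eqref{eq:mu} thus gives
\[
\|\mu\|\ge\{\mathcal C_2/(2^{1/2}M_0)-C\}\varrho .
\]
As $s\le s_0$, both $H_\alpha-\tau_1-\tau_2$ and $\beta^{-1/2}v$ are at most $C\varrho^2$. So \eqref{eq:key} with $\gamma=\beta$ implies $S-H_\alpha\ge\|\mu\|^2/2-C\varrho^2$, which is positive for $\mathcal C_2$ large enough. The test $\psi_{H_\alpha}$ satisfies both error bounds, whence $\rho^*_{n_1,n_2}\le\mathcal C_2\varrho$.

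\step{5}{Proof of part (iii).}
For these bandwidths,
\[
h_k^{2s_0}\le h_k^{2s}\asymp\frac1{n_kh_k^{1/2}}\asymp n_k^{-\frac{4s}{4s+1}},
\qquad
\tau_k\asymp\frac1{n_kh_k}\asymp n_k^{-\frac{4s-1}{4s+1}} .
\]
Together with \eqref{eq:crit} and part (ii), this gives the two displayed claims. It also shows that $H_\alpha\sim\tau_1+\tau_2$ as $n_1,n_2\to\infty$, so the last claim follows from Lemma~\ref{lem:pyth}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}

\begin{proof}
Keep the first $n=\min\{n_1,n_2\}$ observations of each series. Take $q=\lceil s/2\rceil$, $T=\lfloor n^{3/4}\rfloor$ and $h_1=h_2=n^{-2/(4s+1)}\ge n^{-2/3}$. Both assumptions hold for large $n$, and Theorem~\ref{th:main}(iii) applies.
\end{proof}

\section{Supplementary Material}\label{sec:supp}

For a random variable $\xi$, write $\|\xi\|_{L^l}=(\E|\xi|^l)^{1/l}$. The usual Euclidean norm is $|\cdot|$, and the Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op}}$. We use the inequality of \citet{Whi60}: if the vector $\xi$ has independent centred coordinates, $A$ is a real square matrix and $l\ge2$, then
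\begin{equation}\label{eq:whittle}
\big\|\xi^\T A\xi-\E(\xi^\T A\xi)\big\|_{L^l}\le C_l\,\|A\|_F\max_i\|\xi_i\|_{L^{2l}}^2 ,
\end{equation}
where $C_l$ depends only on $l$.

\subsection{Kernel matrix}\label{sec:kernel}

The periodic smoothing spline is diagonal in the Fourier basis \citep{Wah75,SK16}. On even functions, $K$ has the orthogonal eigenvectors $\cos(jx)$, $j=0,\dots,T-1$, with eigenvalues
\[
\lambda_j=\frac1{1+h^{2q}\kappa_j},\qquad
\kappa_0=0,\qquad
\kappa_j^{-1}=\sum_{l\in\mathbb Z}\{2\pi(j+l\tT)\}^{-2q}\quad(j\ge1).
\]
Since $j\le\tT/2$, we have $|j+l\tT|\ge|l|\tT/2$ for $l\ne0$. Hence, for $j\ge1$,
\begin{equation}\label{eq:kappa}
1\le(2\pi j)^{2q}/\kappa_j\le1+4(2j/\tT)^{2q}\le5 .
\end{equation}
The bounds below are of a standard type \citep[compare][]{CD74,Wah75}. The bias is handled by the usual splitting of a function into a smooth part and a small part.

\begin{lemma}[Properties of the smoother]\label{lem:kernel}
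Let $1/T\le h\le1$. The maps $K$ and $I-K$ are self-adjoint contractions, and $\sum_j\lambda_j^2\asymp1/h$. If $h\to0$ and $hT\to\infty$, then $h\sum_j\lambda_j^2\to c_q$. For $f\in\mathcal F_\eta$ and $0<s\le\min\{\eta,2q\}$,
\[
\|Kg-g\|\le Ch^s .
\]
\end{lemma}

\begin{proof}
The first claim holds because $0<\lambda_j\le1$. By \eqref{eq:kappa}, $\lambda_j\asymp\{1+(hj)^{2q}\}^{-1}$, which gives the order of $\sum_j\lambda_j^2$. The limit follows from \eqref{eq:kappa} by dominated convergence.

Fix a smooth, even, compactly supported function $\omega$ with integral $1$ and vanishing moments of orders $1,\dots,2q-1$. The function $u(x)=\int g(x+hy)\omega(y)\,dy$ is even and periodic. Since $P_x$ has degree less than $2q$,
\begin{align*}
u(x)-g(x)&=\int\{g(x+hy)-P_x(hy)\}\,\omega(y)\,dy,\\
h^{2q}u^{(2q)}(x)&=\int\{g(x+hy)-P_x(hy)\}\,\omega^{(2q)}(y)\,dy .
\end{align*}
By \eqref{eq:holder}, both are at most $Ch^s$ in absolute value.

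Let $\Delta$ be the symmetric second difference with step $2\pi/\tT$. Its eigenvalue at $\cos(jx)$ has modulus $4\sin^2(\pi j/\tT)\ge(4j/\tT)^2$, whereas $1-\lambda_j\le(2\pi hj)^{2q}$. Therefore
\[
\|(I-K)u\|\le C(h\tT)^{2q}\|\Delta^qu\|\le Ch^{2q}\sup_x|u^{(2q)}(x)|\le Ch^s .
\]
It remains to add $\|(I-K)(g-u)\|\le\|g-u\|\le Ch^s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}\label{sec:decomp}

\begin{proof}
Let $Z_l$, $l\in\mathbb Z$, be independent standard Gaussian variables, and let $a_l$ be the Fourier coefficients of $f^{1/2}$, which are real and square summable. The process $X_l=\sum_ja_jZ_{l-j}$ has spectral density $f$, so we may take $\mathbf X=(X_1,\dots,X_n)^\T$. Put $\mathbf Z=(Z_1,\dots,Z_n)^\T$. For $d\in\mathbb R^n$ and $z\in\mathbb R$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\E\{d^\T(\mathbf X-z\mathbf Z)\}^2=\frac1\pi\int_0^\pi\{f^{1/2}(x)-z\}^2\,|\widehat d(x)|^2dx,
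\qquad \frac1\pi\int_0^\pi|\widehat d(x)|^2dx=|d|^2,
\end{equation}
where $\widehat d(x)=\sum_ld_le^{\mathrm ilx}$. The case $z=0$ shows that the eigenvalues of $\Sigma$ lie in $[c,M_0]$.

Fix $t$, and define
\[
U=(D_j^\T\mathbf X)_{j\in B_t},\qquad V=(D_j^\T\mathbf Z)_{j\in B_t},\qquad
z=f^{1/2}(x_t),\qquad \sigma=\big(\E|U|^2/m\big)^{1/2}.
\]
Since $D$ is orthogonal, the vectors $V$ of different bins are independent $\mathcal N_m(0,I_m)$ vectors, and the covariance matrix of $U$ has eigenvalues in $[c,M_0]$. In particular, $c\le\sigma^2\le M_0$. As $Q_t=|U|^2$, the decomposition of $Y_t^*$ holds with
\[
b_t=2^{1/2}\log\frac\sigma z,\qquad
\varepsilon_t=2^{-1/2}\Big\{\log\frac{|V|^2}2-\phi\Big(\frac m2\Big)\Big\},\qquad
R_t=2^{-1/2}\log\frac{|U|^2}{\sigma^2|V|^2}.
\]

\medskip\noindent\textit{Moments of $\varepsilon_t$.}
The variable $|V|^2/2$ has the gamma distribution with shape $m/2$, so the $l$th cumulant of its logarithm is $\phi^{(l-1)}(m/2)$. The claims follow from $\phi'(y)=\sum_{i\ge0}(y+i)^{-2}\in[y^{-1},y^{-1}+y^{-2}]$ and $\phi'''(y)=6\sum_{i\ge0}(y+i)^{-4}\le6\phi'(y)^2$.

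\medskip\noindent\textit{Order of $b_t$.}
For $x,\theta\in[0,\pi]$ we have $\sin\{(x+\theta)/2\}\ge|\sin\{(x-\theta)/2\}|\ge|x-\theta|/\pi$. Up to its two end terms and a factor of order $n^{-1/2}$, $\widehat D_j(x)$ is the sum of two geometric progressions with ratios $e^{\mathrm i(x\pm\theta_j)}$. Hence
\[
|\widehat D_j(x)|^2\le\frac C{n(x-\theta_j)^2},\qquad 0\le x\le\pi .
\]
Let $j\in B_t$. Both $j/n$ and $x_t/\pi$ lie in $[(t-1)/T,\,t/T]$, and $|\theta_j/\pi-j/n|\le1/n$, so $|\theta_j-x_t|\le2\pi/T$. Take $d=D_j$ in \eqref{eq:parseval} and split the integral at $|x-x_t|=4\pi/T$. In the outer part, $|x-\theta_j|\ge|x-x_t|/2$. By \eqref{eq:holder},
\[
\E\{D_j^\T(\mathbf X-z\mathbf Z)\}^2\le CT^{-2p}+\frac Cn\int_{1/T}^\pi y^{2p-2}dy\le C\delta^2,
\qquad \delta=T^{-p}+n^{-1/2}.
\]
Indeed, the integral is bounded if $p>1/2$, and equals $\log(\pi T)\le Cm\le Cn/T$ if $p=1/2$. Summing over the bin gives $\E|U-zV|^2\le Cm\delta^2$. Since $\E|U|^2=m\sigma^2$ and $\E|zV|^2=mz^2$, the triangle inequality in $L^2$ yields first $|\sigma-z|\le C\delta$, and then
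\begin{equation}\label{eq:close}
\E|U-\sigma V|^2\le Cm\delta^2 .
\end{equation}
As $\sigma,z\ge c^{1/2}$, we obtain $|b_t|\le C\delta$.

\medskip\noindent\textit{Order of $R_t$.}
Represent the jointly Gaussian pair $(U-\sigma V,\,U+\sigma V)$ in law as $(A\xi,B\xi)$, with $\xi$ a standard Gaussian vector. Then $\|A\|_F^2\le Cm\delta^2$ by \eqref{eq:close}. Also $\|B\|_{\mathrm{op}}\le2M_0^{1/2}$, because the covariance matrices of $U$ and $\sigma V$ have norm at most $M_0$. By the choice of $\sigma$, the quadratic form
\[
W=|U|^2-\sigma^2|V|^2=\xi^\T A^\T B\xi
\]
has mean zero. So \eqref{eq:whittle} gives $\|W\|_{L^8}\le C\|A\|_F\|B\|_{\mathrm{op}}\le Cm^{1/2}\delta$.

Both $|U|^2$ and $\sigma^2|V|^2$ are stochastically at least $c\chi_m^2$, and for $m\ge17$,
\[
\E(\chi^2_m)^{-8}=\{(m-2)(m-4)\cdots(m-16)\}^{-1}\le Cm^{-8}.
\]
By the mean value theorem, $|R_t|\le|W|\,(|U|^{-2}+\sigma^{-2}|V|^{-2})$. The Cauchy--Schwarz inequality now gives
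\[
\|R_t\|_{L^4}\le Cm^{-1/2}\delta\le C(mT)^{-1/2}\le Cn^{-1/2},
\]
where $\delta\le2T^{-1/2}$ because $p\ge1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pyth}}

\begin{lemma}[Approximate Pythagorean identity]\label{lem:pyth}
In the setting of Lemma~\ref{lem:decomp}, let $1/T\le h\le1$, $e=K(\varepsilon+R)$ and $\tau=\E\|K\varepsilon\|^2$. Then $\tau\asymp1/(nh)$, and $\tau\sim c_q/(nh)$ if $h\to0$ and $hT\to\infty$. Moreover, $\E\|e\|^2\le C\tau$, and for every deterministic $a\in\mathbb R^T$,
\[
\E\big(\|a+e\|^2-\|a\|^2-\tau\big)^2\le\frac Cn\big(\|a\|^2+\tau\big).
\]
\end{lemma}

\begin{proof}
Use the orthonormal coordinates $w_t^{1/2}y_t$ of $y\in\mathbb R^T$. In these coordinates, $K$ is a symmetric matrix with eigenvalues $\lambda_j$, and $\varepsilon$ has independent centred entries whose $L^2$ and $L^4$ norms are of order $(mT)^{-1/2}\asymp n^{-1/2}$. By Lemma~\ref{lem:kernel},
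\[
\tau=\sum_t(K^2)_{t,t}\,w_t\E\varepsilon_t^2\asymp\frac1n\sum_j\lambda_j^2\asymp\frac1{nh}.
\]
The asymptotic formula follows in the same way, since $(K^2)_{t,t}\le1$ and $w_t\E\varepsilon_t^2\sim1/n$ for $1<t<T$. Jensen's inequality gives $\E\|R\|^4\le\sum_tw_t\E R_t^4\le Cn^{-2}$. As $1/n\le C\tau$, we get $\E\|e\|^2\le2\tau+2\E\|R\|^2\le C\tau$.

Let $G=\|a+K\varepsilon\|^2=\|a\|^2+2\langle Ka,\varepsilon\rangle+\langle\varepsilon,K^2\varepsilon\rangle$, and let $L=\E G=\|a\|^2+\tau$. By \eqref{eq:whittle} with $l=2$ and $\lambda_j^4\le\lambda_j^2$,
\[
\E(G-L)^2\le\frac Cn\|a\|^2+\frac C{n^2}\sum_j\lambda_j^4\le\frac{CL}n .
\]
Since $1/n\le CL$, this also gives $\E G^2\le CL^2$. Finally, $K$ is a contraction, so $\big|\,\|a+e\|^2-G\,\big|\le2G^{1/2}\|R\|+\|R\|^2$ and
\[
\E\big(\|a+e\|^2-G\big)^2\le8\big(\E G^2\,\E\|R\|^4\big)^{1/2}+2\E\|R\|^4\le\frac{CL}n .
\]
The last two displays prove the lemma.
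\end{proof}

\end{document}
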